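# What Kron Reduction Can Do to a Microgrid: A Cut Theorem for Complex Admittances and a Sharp Stability Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability certificate of Gholami and Sun for lossy multi-microgrids involves the self-susceptance of each source in the Kron-reduced network, which a local controller may not know. We ask which values the reduced self-admittance can take when only the branches of one cut are known. We give the exact answer for networks of uncoupled branches whose impedances lie in a sector of opening less than $\pi$: it is a sum of explicit lenses, one for each branch of the cut. In resistive-inductive networks, the worst-case susceptance contributed by a cut branch $r+jx$ is $x/(r^2+x^2)$ if $x\ge r$, and $1/(2r)$ otherwise. This determines exactly when Kron reduction is guaranteed to be monotone in the self-susceptance. For equilibria satisfying the angle assumption of Gholami and Sun, it also gives a stability certificate in local, unreduced data. If remote voltages are unrestricted, the certificate cannot be relaxed at any source that has a passive neighbor and whose direct lines to other sources are inductive.

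## I. Introduction

Distributed control of a multi-microgrid needs stability tests that each source can evaluate by itself. Gholami and Sun [1], [2] found such a test for lossy swing equations. Under an assumption on the operating angles, an equilibrium point (EP) is stable if every source $k$ satisfies
$$-Q_k-V_k^2B^r_{kk}\le \frac{d_k^2}{2m_k}.$$
Reactive power, voltage, damping and inertia are local quantities. The self-susceptance $B^r_{kk}$ is not. It belongs to the Kron-reduced network and depends on remote lines and loads.

For this reason, [1, Lemma 3 and Theorem 2] replace $B^r_{kk}$ by the unreduced entry $B_{kk}$, using the monotonicity relation $B^r_{kk}\ge B_{kk}$. The argument eliminates one node at a time. It requires all X/R ratios to lie in a window with $\nu_{\max}\le\sqrt{1+2\nu_{\min}^2}$, and it assumes that they remain there after every elimination. Checking this hypothesis means carrying out the reduction. We ask the underlying question: *given the branches around a source, what can the rest of the network do to its self-admittance?*

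For positive real weights the answer is classical. Kron reduction does not increase diagonal entries [3], and Rayleigh's monotonicity law bounds an effective conductance by the total conductance of any cut [4]. For complex weights Rayleigh's law fails, and only part of the real theory survives [5]. Conditions for the reduction to exist are given in [6]. Schur complements preserve sector bounds on matrix phases [7]. Muranova [8] bounds the modulus of the effective admittance, and [9] compares complex networks with real ones. Rote [10] characterizes the reduced matrices of AC networks when no branch is prescribed. To our knowledge, the range of a self-admittance with a prescribed cut has not been determined. Several recent decentralized certificates treat richer device models than ours, but assume a common R/X ratio [11], [12] or work with the reduced network itself [13].

Our proof uses two established ideas. The first is the spectral decomposition of a two-component medium, which underlies the lens-shaped bounds of Bergman [14] and Milton [15]. The second is the Kirchhoff-type expansion of network determinants [16]. The new step is an inequality that lets the second control the cross terms left by the first.

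The contributions are as follows. Throughout, branches are uncoupled and their impedances lie in a sector of opening less than $\pi$.

- **Cut Theorem:** We find the exact range of the reduced self-admittance in terms of the branches of any one cut. Network size and topology are arbitrary.
- **Exact Monotonicity Condition:** We give a necessary and sufficient local condition for $B^r_{kk}\ge B_{kk}$ to hold in every surrounding network. For resistive-inductive networks, it is that the lines from $k$ to passive nodes have $X\ge R$.
- **Sharp Certificate:** We keep the angle assumption of [1] and remove its X/R hypotheses on the reduced networks. At a source with a passive neighbor and inductive direct lines, any violation of the resulting certificate causes instability in some network whose other sources all comply.
- **A Correction:** The proof of [1, Lemma 3] uses $X\ge R$, which its stated hypotheses do not imply. We show that the lemma and [1, Theorem 2] can fail without it.

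Section II describes the model. Section III states the cut theorem, and Section IV applies it to stability. Section V gives the counterexample, and Section VI concludes. Proofs are in the appendices.

## II. Background

### A. Notations

We write $j=\sqrt{-1}$. The submatrix of $Y$ with rows $\alpha$ and columns $\beta$ is $Y[\alpha,\beta]$. Sums of subsets of $\mathbb C$ are Minkowski sums. For an impedance $z$, let $b(z)=-\operatorname{Im}(1/z)$, which is positive when $z$ is inductive. We fix a sector
$$\Sigma=\{\rho e^{j\theta}:\ \rho\ge0,\ \theta_-\le\theta\le\theta_+\},\tag{1}$$
where $-\pi/2\le\theta_-<\theta_+\le\pi/2$, $\theta_+>0$ and $\theta_+-\theta_-<\pi$. The *RL sector* has $\theta_-=0$ and $\theta_+=\pi/2$. Taking $\theta_-<0$ admits capacitive branches.

### B. Structure-Preserving Model

**Definition 1.** A *$\Sigma$-network* is a finite network with active nodes $\alpha$, passive nodes $\beta$, and a ground. Each branch $e$ is a line between two nodes or a shunt from a node to ground, and has an impedance $z_e\in\Sigma\setminus\{0\}$. Every passive node is joined by a path of lines to an active node.

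Loads are modeled as shunts. There are no mutual couplings or off-nominal transformers. Let $Y=G+jB$ be the nodal admittance matrix. The branch admittances lie in a sector of opening less than $\pi$, so $v^*Y[\beta,\beta]v\ne0$ for $v\neq0$. Hence the Kron reduction
$$Y^r=G^r+jB^r=Y[\alpha,\alpha]-Y[\alpha,\beta]\,Y[\beta,\beta]^{-1}Y[\beta,\alpha]\tag{2}$$
exists. As in [1], each active node has a constant voltage magnitude $V_k>0$ and obeys
$$m_k\ddot\delta_k+d_k\dot\delta_k=P_{s_k}-\sum_{i\in\alpha}V_kV_i|Y^r_{ki}|\cos(\angle Y^r_{ki}-\delta_k+\delta_i),\tag{3}$$
with $m_k,d_k>0$. At an EP, define
$$w_{ki}=V_kV_i|Y^r_{ki}|\sin(\angle Y^r_{ki}-\delta_k+\delta_i),\qquad i\ne k.\tag{4}$$
Let $L_{ki}=-w_{ki}$, $L_{kk}=\sum_{i\ne k}w_{ki}$, $M=\operatorname{diag}(m_k)$ and $D=\operatorname{diag}(d_k)$. The eigenvalues of the Jacobian $J$ of (3) are the roots of $\det(\lambda^2M+\lambda D+L)$.

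The reactive power $Q_k$ injected at an active node is the same in the original and reduced networks. The power flow equation gives
$$L_{kk}=-Q_k-V_k^2B^r_{kk}.\tag{5}$$

The following is the standing assumption of [1], with angles read modulo $2\pi$. It is not needed in Section III.

**Assumption 1.** The reduced network is connected, and $w_{ki}>0$ whenever $i\neq k$ and $Y^r_{ki}\ne0$.

Stability is always understood modulo a common shift of all angles.

## III. Range of the Kron-Reduced Self-Admittance

### A. The Lens of a Branch

**Definition 2.** The *lens* and the *worst-case susceptance* of $z\in\Sigma\setminus\{0\}$ are
$$\Lambda(z)=\Big\{\frac1{z+\zeta}:\zeta\in\Sigma\Big\}\cup\{0\},\qquad \hat b(z)=\max_{y\in\Lambda(z)}(-\operatorname{Im}y).$$

Thus $\Lambda(z)$ consists of the admittances obtained by putting an unknown impedance in series with $z$.

**Lemma 1.** *The set $\Lambda(z)$ is compact and convex. For $z=|z|e^{j\theta}$,*
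$$|z|\,\hat b(z)=\begin{cases}\dfrac{\sin^2(\theta_+/2)}{\sin(\theta_+-\theta)},&\theta<\theta_+/2,\\[2mm] \sin\theta,&\theta_+/2\le\theta\le(\pi+\theta_-)/2,\\[1mm] \dfrac{\cos^2(\theta_-/2)}{\sin(\theta-\theta_-)},&\theta>(\pi+\theta_-)/2.\end{cases}\tag{6}$$
*We have $\hat b(z)=b(z)$ in the middle case, and $\hat b(z)>b(z)$ in the other two.*

*Proof.* See Appendix A.

In the RL sector, (6) becomes
$$\hat b(r+jx)=\frac{x}{r^2+x^2}\ \text{ if } x\ge r,\qquad \hat b(r+jx)=\frac1{2r}\ \text{ if } x<r.$$

### B. The Cut Theorem

A *cut* for an active node $k$ is the set of all branches, shunts included, with exactly one end in a given set $S$, where $k\in S\subseteq\{k\}\cup\beta$.

**Theorem 1.** *Let $\mathcal C$ be a cut for an active node $k$ of a $\Sigma$-network. Then*
$$Y^r_{kk}\in\sum_{e\in\mathcal C}\Lambda(z_e).\tag{7}$$
*In particular, $-B^r_{kk}\le\sum_{e\in\mathcal C}\hat b(z_e)$. Conversely, every point of the set in (7) equals $Y^r_{kk}$ for some $\Sigma$-network having a cut for $k$ with these impedances.*

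*Proof.* See Appendix B.

**Remark 1.** The networks on the two sides of the cut may couple the cut branches in any way. Their effect on $Y^r_{kk}$ can nevertheless be reproduced by giving each cut branch its own series impedance from $\Sigma\cup\{\infty\}$ and connecting the results in parallel.

### C. When Is Kron Reduction Monotone?

Let $\mathcal P_k$ be the set of lines from $k$ to passive nodes, and let $\mathcal D_k$ be the set of remaining branches at $k$. We call the impedances in these two sets the *local data* at $k$, and put
$$\hat B_k=\sum_{e\in\mathcal D_k}b(z_e)+\sum_{e\in\mathcal P_k}\hat b(z_e).\tag{8}$$

**Corollary 1.** *The following statements hold.*

*(a) The supremum of $-B^r_{kk}$ over all $\Sigma$-networks with given local data at $k$ is $\hat B_k$.*

*(b) The relation $B^r_{kk}\ge B_{kk}$ holds in all these networks if and only if*
$$\theta_+/2\le\angle z_e\le(\pi+\theta_-)/2\qquad\forall e\in\mathcal P_k.\tag{9}$$

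*(c) The relation holds at every active node of every $\Sigma$-network if and only if $\theta_+\le2\theta_-$.*

*Proof.* See Appendix C.

**Remark 2.** For an X/R window $0\le\nu_{\min}<\nu_{\max}$, the condition in (c) is
$$\nu_{\min}\ge1\qquad\text{or}\qquad\nu_{\max}\le\frac{2\nu_{\min}}{1-\nu_{\min}^2}.$$
The example window in [1] is $[5,7.14]$. By (c), all of $[1,\infty]$ is admissible. By (b), branches outside $\mathcal P_k$ may even be arbitrary RL branches, such as loads with unity power factor.

## IV. Stability of Structure-Preserving Networks

### A. The Main Stability Theorem

**Theorem 2.** *Consider an EP of (3) on a $\Sigma$-network, and suppose that Assumption 1 holds. If*
$$-Q_k+V_k^2\hat B_k\le\frac{d_k^2}{2m_k}\qquad\forall k\in\alpha,\tag{10}$$
*then $J$ has a simple zero eigenvalue, its other eigenvalues have negative real parts, and the EP is locally asymptotically stable. The conclusion remains true if, at any of the nodes, $\hat B_k$ is replaced by $\sum_{e\in\mathcal C}\hat b(z_e)$ for a cut $\mathcal C$ for $k$.*

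*Proof.* See Appendix C.

**Remark 3.** Under (9) we have $\hat B_k=-B_{kk}$, and (10) is the inequality of [1, Theorem 2]. That test is therefore valid in every RL network whose lines from active to passive nodes have $X\ge R$. As in [1], Assumption 1 concerns the operating point of the reduced network, and the test does not verify it.

### B. Sharpness of Condition (10)

**Theorem 3.** *Prescribe local data at $k$ such that $\mathcal P_k\ne\emptyset$ and every line in $\mathcal D_k$ has positive reactance. Prescribe also $V_k,m_k,d_k>0$ and $Q_k\in\mathbb R$ violating (10). Then there are a $\Sigma$-network, a system (3) on it, and an EP with these data at $k$, such that:*

*(a) Assumption 1 holds;*

*(b) every other active node satisfies (10);*

*(c) $J$ has an eigenvalue with positive real part.*

*Proof.* See Appendix D.

**Remark 4.** At such a node, (10) cannot be relaxed without further information. The construction chooses remote voltage magnitudes and angles freely, so operating limits on them might permit a weaker condition.

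### C. Intuition and Paradox Behind the Cut Theorem

- ***Note 1:*** A resistor $r$ has no susceptance. Followed by a hidden reactance $x=r$, it has susceptance $1/(2r)$. Theorem 1 says that no RL network can do worse, even by coupling several lines.

- ***Note 2:*** If a microgrid has a single source, its shunts and tie lines form a cut. The source can then evaluate the test of Theorem 2 without knowing the internal wiring.

- ***Note 3:*** No nondegenerate X/R window is closed under Kron reduction. Let a passive node have two lines $z$ of angle $\theta_+$ and one line $z'$ of angle $\theta_-$. Eliminating it creates the impedance $z(2+z/z')$, whose angle exceeds $\theta_+$.

- ***Note 4:*** Rayleigh's law fails for every positive spread of angles. Let $z_1=e^{j(\theta+\gamma)}$ and $z_2=e^{j(\theta-\gamma)}$ be RL impedances with $\gamma>0$. Join $k$ to ground by the paths $(z_1,z_2)$ and $(z_2,z_1)$, and bridge their midpoints by an admittance $ce^{-j\theta}$. Then
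$$Y^r_{kk}=e^{-j\theta}\,\frac{1+c\cos\gamma}{c+\cos\gamma}.$$
In the manner of Braess's paradox, strengthening the bridge *lowers* the admittance. So Theorem 1 cannot be proved by shorting branches one at a time.

- ***Note 5:*** Passivity and reciprocity alone do not suffice. Let the lines $z_1,z_2$ of Note 4 leave $k$, and join their far ends by an ideal transformer of ratio $-1$. Then $Y^r_{kk}=2e^{-j\theta}/\cos\gamma$, whereas $Y_{kk}=2e^{-j\theta}\cos\gamma$. Monotonicity fails even if both lines have $X>R$. The graph structure enters our proof through Lemma 3 below.

## V. An Unstable Network That Passes the Uncorrected Test

Place twelve active nodes on a ring. Join consecutive ones by three lines in series, with impedances $0.1$, $0.6+0.6j$ and $0.1$. This network and all its partial reductions satisfy [1, Assumptions 1 and 2] with $\nu_{\min}=0$ and $\nu_{\max}=1$. Each reduced line has admittance $0.8-0.6j$, so
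$$B_{kk}=0,\qquad B^r_{kk}=-1.2.$$
Thus monotonicity fails.

Take $V_k=1$ and $\delta_k=-k\pi/6$, and choose the setpoints that make this an EP. Then $w_{k,k\pm1}=0.3\sqrt3\pm0.4>0$, so Assumption 1 holds. Also $Q_k=1.2-0.6\sqrt3>0$. Hence $-Q_k-V_k^2B_{kk}<0$, and the uncorrected test accepts every choice of inertia and damping.

However, $(j^k)_k$ is an eigenvector of $L$ with eigenvalue $0.6\sqrt3-0.8j$. For $m_k=1$ and $d_k=1/2$, the equation
$$\lambda^2+\lambda/2+0.6\sqrt3-0.8j=0$$
has the root $\lambda\approx0.128+1.058j$. The EP is unstable.

Theorem 2 applies with the cut through the two nearest lines of impedance $0.6+0.6j$. It gives $-B^r_{kk}\le5/3$ and certifies stability when $d_k^2/(2m_k)\ge1.51$. With full knowledge of $B^r_{kk}$, the threshold would be about $1.04$.

## VI. Conclusions

For networks of uncoupled branches with impedances in a sector of opening less than $\pi$, the classical cut bound has an exact complex counterpart, although Rayleigh's law does not carry over. It determines the worst-case reduced self-susceptance from local data. In RL networks, the structure-preserving certificate of [1] needs one change: a line to a passive node with $R>X$ must be counted as $1/(2R)$. Replacing Assumption 1 by a local condition is a separate problem, which we have not addressed.

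## Appendix A: Proof of Lemma 1

The set $z+\Sigma$ is the intersection of two half-planes $\{z':\operatorname{Re}(\bar n z')\ge c\}$ with $c\ge0$, and $c>0$ for at least one of them. In terms of $y=1/z'$, each constraint reads $\operatorname{Re}(ny)\ge c|y|^2$. This is a disc if $c>0$ and a half-plane if $c=0$. Hence $\Lambda(z)$ is compact and convex.

Write $z'=z+\zeta=|z'|e^{j\theta'}$, so that $b(z')=\sin\theta'/|z'|$. Only $\theta'>0$ matters for the maximum.

If $\theta<\theta_+/2$, use $|z'|\sin(\theta_+-\theta')\ge|z|\sin(\theta_+-\theta)>0$ to get
$$b(z')\le\frac{\sin\theta'\sin(\theta_+-\theta')}{|z|\sin(\theta_+-\theta)}\le\frac{\sin^2(\theta_+/2)}{|z|\sin(\theta_+-\theta)}.$$
Equality requires $\theta'=\theta_+/2$, and it is attained by a suitable $\zeta$ of angle $\theta_+$. In particular, the inequality is strict at $\zeta=0$.

The third case is analogous. It uses $|z'|\sin(\theta'-\theta_-)\ge|z|\sin(\theta-\theta_-)$ and $\sin\theta'\sin(\theta'-\theta_-)\le\cos^2(\theta_-/2)$, with equality at $\theta'=(\pi+\theta_-)/2$.

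In the middle case $b(z)>0$, and $0\le2\theta-\angle\zeta\le\pi$ for every nonzero $\zeta\in\Sigma$. Therefore
$$b(z)|z'|^2-\operatorname{Im}z'=b(z)|\zeta|^2+|\zeta|\sin(2\theta-\angle\zeta)\ge0,$$
which says that $b(z')\le b(z)$. ∎

## Appendix B: Proof of Theorem 1

### A. A Scalar Inequality

**Lemma 2.** *Let $p_1,p_2\in\mathbb C$ be linearly independent over $\mathbb R$, and suppose that*
$$\operatorname{Re}\frac1{p_1+tp_2}\le1,\qquad\operatorname{Re}\frac1{sp_1+p_2}\le1\qquad\forall s,t\ge0.$$
*Then there are $\rho_1,\rho_2>0$ such that, for all $u,v\in\mathbb R$ and all $s,t\ge0$ not both zero,*
$$\operatorname{Re}\frac{(\sqrt s\,u-\sqrt t\,v)^2}{sp_1+tp_2}+\frac{2\sqrt{st}\,uv}{s\rho_1+t\rho_2}\le u^2+v^2.\tag{11}$$

*Proof.* Let $F(s,t)=|sp_1+tp_2|^2-\operatorname{Re}(sp_1+tp_2)$. By hypothesis, $F(1,t)\ge0$ and $F(s,1)\ge0$ for $s,t\ge0$. Put
$$a_0=\sqrt{F(1,1)},\qquad a_1=\sqrt{F(1,0)},\qquad a_2=\sqrt{F(0,1)}.$$
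Comparing values at $0$ and $1$ shows that, for some constants $\gamma_1,\gamma_2$,
$$F(1,t)=(a_1(1-t)-a_0t)^2+\gamma_2t(1-t),$$
$$F(s,1)=(a_2(1-s)-a_0s)^2+\gamma_1s(1-s).$$
Each squared affine function has a zero in $[0,1]$. A negative $\gamma_i$ would make $F$ negative at or near that zero, so $\gamma_1,\gamma_2\ge0$.

Let $\sigma=a_0+a_1+a_2$ and $H(s,t)=(a_0+a_2)s+(a_0+a_1)t$. The polynomial
$$F-(\sigma-H)^2-\gamma_1s(1-s)-\gamma_2t(1-t)$$
has degree at most two and vanishes on the lines $s=1$ and $t=1$. It is thus a constant multiple of $(1-s)(1-t)$. Since $F(0,0)=0$, we obtain
$$F=(\sigma-H)^2-\sigma^2(1-s)(1-t)+\gamma_1s(1-s)+\gamma_2t(1-t).\tag{12}$$
The terms of degree two give
$$H^2-\sigma^2st=|sp_1+tp_2|^2+\gamma_1s^2+\gamma_2t^2>0\qquad\text{for }(s,t)\ne0.$$
Hence $\sigma$ and both coefficients of $H$ are positive. Define $\rho_1,\rho_2$ by $\rho:=s\rho_1+t\rho_2=H/\sigma$. Then $st\le\rho^2$.

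Let $z=sp_1+tp_2$. If $\operatorname{Re}(1/z)\le0$, then (11) follows from $st\le\rho^2$.

Otherwise, since (11) is invariant under scaling of $(s,t)$, we may assume that $\operatorname{Re}(1/z)=1$, so $F(s,t)=0$. The hypotheses give $s=\operatorname{Re}(s/z)\le1$ and $t=\operatorname{Re}(t/z)\le1$. By (12), $(1-\rho)^2\le(1-s)(1-t)$. The right side of (11) minus the left side is
$$(1-s)u^2+2\sqrt{st}\,(1-1/\rho)\,uv+(1-t)v^2.$$
This form is nonnegative, because
$$st(1-1/\rho)^2\le(1-\rho)^2\le(1-s)(1-t).\qquad∎$$

### B. A Sign Property of Cuts

Orient the branches so that those of $\mathcal C$ leave $S$. In the branch-node incidence matrix, let $a$ be the column of $k$, and let $A$ consist of the columns of the passive nodes. By Definition 1, $A$ has full column rank.

The indicator vector $\chi$ of $\mathcal C$ is the sum of the columns of the nodes in $S$. Hence $\chi-a$ lies in the range of $A$.

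**Lemma 3.** *Write $\chi=\chi_1+\chi_2$, where $\chi_1,\chi_2$ are indicator vectors of disjoint sets. For every positive diagonal matrix $C$,*
$$\chi_1^\top CA\,(A^\top CA)^{-1}A^\top C\chi_2\ge0.$$

*Proof.* Call this number $\kappa$. Since $\chi_1^\top C\chi_2=0$, the Schur and Cauchy–Binet formulas give
$$-\kappa\det(A^\top CA)=\det\big([A\ \chi_1]^\top C\,[A\ \chi_2]\big)=\sum_U n_1(U)\,n_2(U)\prod_{e\in U}C_{ee}.$$
Here $U$ ranges over sets of $|\beta|+1$ branches, and $n_i(U)$ is the minor of $[A\ \chi_i]$ on the rows $U$.

Both minors are integers. Their sum is the corresponding minor of $[A\ \chi]$, which equals that of $[A\ a]$. Incidence matrices are totally unimodular, so this sum is $0$ or $\pm1$. Two integers with such a sum have a nonpositive product. Hence $\kappa\ge0$. ∎

### C. Proof of the Theorem

**Step 1: Reduction to one direction.** The set in (7) is compact and convex, so it suffices to check each of its supporting half-planes. Multiplying all impedances by a unit complex number rotates the whole problem. It therefore suffices to prove, for an arbitrary closed sector $\Sigma$ of opening in $(0,\pi)$, that
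$$\operatorname{Re}Y^r_{kk}\le\sum_{e\in\mathcal C}h(z_e),\qquad h(z):=\max_{y\in\Lambda(z)}\operatorname{Re}y.\tag{13}$$
Note that $h\ge0$ and $h(cz)=h(z)/c$ for $c>0$.

Let $\Upsilon=\operatorname{diag}(1/z_e)$. Then
$$Y^r_{kk}=\chi^\top\Upsilon\chi-\chi^\top\Upsilon A(A^\top\Upsilon A)^{-1}A^\top\Upsilon\chi.\tag{14}$$
Indeed, this is (2) when $\chi$ is replaced by $a$, and adding a vector in the range of $A$ does not change the expression.

The vector $\xi=\chi-A(A^\top\Upsilon A)^{-1}A^\top\Upsilon\chi$ satisfies $A^\top\Upsilon\xi=0$, so $Y^r_{kk}=\sum_e|\xi_e|^2/z_e$. This proves (13) if $\operatorname{Re}z\le0$ throughout $\Sigma$.

Otherwise $h>0$ on $\Sigma\setminus\{0\}$. Choose $p_1,p_2$ on the two boundary rays of $\Sigma$ with $h(p_1)=h(p_2)=1$. They satisfy the hypotheses of Lemma 2.

**Step 2: Networks with two kinds of branches.** Suppose that every branch has admittance $c_e/p_1$ or $c_e/p_2$ with $c_e>0$, so that $h(z_e)=c_e$. Let $C_i$ be diagonal, with entry $c_e$ on the branches of kind $i$ and zero elsewhere. Put
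$$K_i=A^\top C_iA,\qquad f_i=A^\top C_i\chi,\qquad\kappa_i=\chi^\top C_i\chi.$$
We must show that $\operatorname{Re}Y^r_{kk}\le\kappa_1+\kappa_2$.

Since $K_1+K_2$ is positive definite, there is a real basis $(x_n)$ that is orthogonal for both $K_1$ and $K_2$, with
$$x_n^\top K_1x_n=t_n,\qquad x_n^\top K_2x_n=s_n,\qquad s_n+t_n=1.$$
The vectors $C_1^{1/2}Ax_n$ are orthogonal and have norms $\sqrt{t_n}$. Bessel's inequality, applied to $C_1^{1/2}\chi$, gives real numbers $u_n$ with
$$x_n^\top f_1=\sqrt{t_n}\,u_n,\qquad\sum_n u_n^2\le\kappa_1.$$
Likewise, $x_n^\top f_2=\sqrt{s_n}\,v_n$ with $\sum_n v_n^2\le\kappa_2$. In this basis, (14) becomes
$$\begin{aligned}Y^r_{kk}&=\frac{\kappa_1}{p_1}+\frac{\kappa_2}{p_2}-\sum_n\frac{(\sqrt{t_n}\,u_n/p_1+\sqrt{s_n}\,v_n/p_2)^2}{t_n/p_1+s_n/p_2}\\&=\frac{\kappa_1-\sum_n u_n^2}{p_1}+\frac{\kappa_2-\sum_n v_n^2}{p_2}+\sum_n\frac{(\sqrt{s_n}\,u_n-\sqrt{t_n}\,v_n)^2}{s_np_1+t_np_2}.\end{aligned}$$
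Using $\operatorname{Re}(1/p_i)\le1$ and Lemma 2, we get
$$\operatorname{Re}Y^r_{kk}\le\kappa_1+\kappa_2-2\sum_n\frac{\sqrt{s_nt_n}\,u_nv_n}{s_n\rho_1+t_n\rho_2}.$$
The last sum equals
$$\frac{f_1^\top}{\rho_1}\Big(\frac{K_1}{\rho_1}+\frac{K_2}{\rho_2}\Big)^{-1}\frac{f_2}{\rho_2}.$$
It is nonnegative by Lemma 3, applied with $C=C_1/\rho_1+C_2/\rho_2$ and with the cut split by kind. This proves (13) for these networks.

**Step 3: General networks.** We pass to a network with two kinds of branches by series and parallel replacements. These preserve $Y^r$, and we check that they do not increase the right side of (13).

Every branch outside $\mathcal C$ is a parallel combination of at most two branches of the two kinds. Replace it accordingly.

For the cut branches, choose $q_i\in p_i+\Sigma$ with $\operatorname{Re}(1/q_i)=1$. If $q_1=sp_1+tp_2$, then $s\ge1$ and $1\le h(sp_1)=1/s$. Thus $q_1=p_1+t_*p_2$ for some $t_*\ge0$. Similarly, $q_2=s_*p_1+p_2$ for some $s_*\ge0$. Now consider a cut branch $z_e=sp_1+tp_2$.

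1. Suppose that $t\le t_*s$. Then $sq_1\in z_e+\Sigma$, so $h(z_e)\ge1/s=h(sp_1)$. Replace the branch by $sp_1$ and $tp_2$ in series, with the new passive node placed so that only $sp_1$ is in the cut. If $t=0$, no replacement is needed.
2. The case $s\le s_*t$ is symmetric.
3. Otherwise, $z_e$ is a positive combination of $q_1$ and $q_2$. Since $1/z=\bar z/|z|^2$, we can write $1/z_e=c/q_1+c'/q_2$ with $c,c'>0$. Replace the branch by the impedances $q_1/c$ and $q_2/c'$ in parallel, and treat them as in cases 1 and 2. The new cut branches contribute $c+c'=\operatorname{Re}(1/z_e)\le h(z_e)$.

Step 2 now gives (13), and hence (7).

**Step 4: The converse.** Attach the given impedances to $k$ as lines with distinct far ends. To obtain $1/(z_e+\zeta)$ with $\zeta\ne0$, make the far end passive and give it the shunt $\zeta$. To obtain $1/z_e$, make it active. To obtain $0$, leave it passive and unloaded. These contributions to $Y^r_{kk}$ add. ∎

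## Appendix C: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* By (2), deleting a branch $e\in\mathcal D_k$ subtracts exactly $1/z_e$ from $Y^r_{kk}$. Delete all such branches and apply Theorem 1 with $S=\{k\}$. This gives $-B^r_{kk}\le\hat B_k$. The bound is approached by ending each line of $\mathcal P_k$ in its own nonzero shunt that nearly attains $\hat b(z_e)$. This proves (a).

Since $-B_{kk}$ is the sum of $b(z_e)$ over all branches at $k$, part (b) follows from (a) and Lemma 1. Finally, (9) holds for every angle in $[\theta_-,\theta_+]$ exactly when $\theta_-\ge\theta_+/2$, since its upper bound then exceeds $\pi/2$. This proves (c). ∎

*Proof of Theorem 2.* By (5), Assumption 1, and Corollary 1(a) or Theorem 1, we have
$$0\le L_{kk}\le\frac{d_k^2}{2m_k}.$$
The rest is the diagonal dominance argument of [1], [2]. We repeat it because $Y^r$ need not have the usual sign pattern.

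If $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, then
$$|m_k\lambda^2+d_k\lambda+L_{kk}|^2-L_{kk}^2\ge|\lambda|^2\big(m_k^2|\lambda|^2+d_k^2-2m_kL_{kk}\big)>0.$$
Thus $\lambda^2M+\lambda D+L$ is strictly diagonally dominant, and hence nonsingular.

At $\lambda=0$ its determinant vanishes and has derivative $\sum_kd_k\det L_{(k)}$, where $L_{(k)}$ omits row and column $k$. This is positive by the matrix-tree theorem and Assumption 1. So the zero eigenvalue is simple. It corresponds to the common shift of angles, and linearization on the quotient gives asymptotic stability. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Couplers.** Call a $\Sigma$-network with two terminals a *coupler*, and let $\eta$ be the off-diagonal entry of its reduction to the terminals. We claim that every $\eta\in\mathbb C$ occurs.

The attainable values form a convex cone, by scaling and parallel connection. A ladder with $n+1$ series lines $z$ and a shunt $\tau z'$ at each of its $n$ interior nodes has
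$$\eta=-z^{-1}(\tau z'/z)^n(1+O(\tau))\qquad\text{as }\tau\downarrow0.$$
Choose $z,z'\in\Sigma$ with $z'/z=e^{2\pi j/n_0}$ for a large integer $n_0$. For small $\tau$, the values for $n=1,\dots,n_0$ have nearly equally spaced directions. Hence the cone is $\mathbb C$.

**Step 2: The network.** End each line of $\mathcal D_k$ at its own active node, called a leaf. End each line of $\mathcal P_k$ at its own passive node with a nonzero shunt. As in Corollary 1(a), choose the shunts so that, with the prescribed $Q_k$,
$$\ell:=-Q_k-V_k^2B^r_{kk}>\frac{d_k^2}{2m_k}.\tag{15}$$

Pick one of these passive nodes, $p$. Join it to two new active nodes, labeled $1$ and $N$, by identical couplers whose admittances are scaled by $\tau>0$. With $Y$ denoting the matrix before this addition,
$$Y^r_{k1}=Y^r_{kN}=-\frac{\tau\eta\,Y_{kp}}{Y_{pp}+O(\tau)}.$$
Choose $\eta$, and then a small $\tau$, so that this entry has angle $\pi-\vartheta_0$ with $0<\vartheta_0<\pi/2$, and so that (15) still holds. This fixes $\ell$. Add a coupler between $1$ and $N$ that cancels $Y^r_{1N}$.

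For every large $N$ there is $\vartheta\in(\max\{\theta_-,0\},\theta_+)$ with
$$2\vartheta_0+(N-1)\vartheta\in2\pi\mathbb Z.$$
Join $1$ to $N$ by a path through new active nodes $2,\dots,N-1$, using lines of impedance $e^{j(\vartheta+\varepsilon)}$, where $\varepsilon\ge0$ is small. The reduced network is now the ring $k,1,\dots,N$ together with the leaves.

**Step 3: The EP.** Going around the ring, let the angle drop by $\vartheta_0-\varepsilon$ across the two edges at $k$, and by $\vartheta+2\varepsilon/(N-1)$ across the others. The total drop is a multiple of $2\pi$. Set $V_2=\dots=V_N=1$. Give each leaf the angle $\delta_k$ and the voltage $\varepsilon$.

By (4), the forward weights on the ring are positive for small $\varepsilon\ge0$. The backward weights are positive multiples of $\sin\varepsilon$ or $\sin(\varepsilon-2\varepsilon/(N-1))$. The leaf weights are $\varepsilon V_kb(z_e)$. Thus Assumption 1 holds for small $\varepsilon>0$.

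Choose $V_1$ so that $L_{kk}=\ell$. This value is positive and continuous in small $\varepsilon\ge0$. By (5), the reactive power at $k$ is then the prescribed $Q_k$. Choose the setpoints that make this state an EP.

**Step 4: Instability.** At $\varepsilon=0$ the leaves decouple, and $L$ restricts to the Laplacian of a directed cycle. Give the leaves unit inertia and damping. For $i=1,\dots,N$, use the values of $L_{ii}$ at $\varepsilon=0$ to set
$$d_i=L_{ii}T/N,\qquad m_i=L_{ii}\mu.$$
Here $T>0$ is chosen below, and $0<\mu\le N^{-2}$ is so small that (10) is strict at every node other than $k$. The characteristic equation of the ring is
$$\psi(\lambda)\Big(1+\frac{T\lambda}N+\mu\lambda^2\Big)^N=1,\qquad\psi(\lambda)=1+\frac{d_k\lambda+m_k\lambda^2}{\ell}.\tag{16}$$

We have
$$|\psi(j\omega)|^2=1-\omega^2(2m_k\ell-d_k^2)/\ell^2+O(\omega^4).$$
By (15), there is $\omega>0$ with $0<|\psi(j\omega)|<1$. Let $T\to\infty$ through multiples of $2\pi/\omega$, and put $\lambda=j\omega+\xi/T$. Then
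$$\psi(\lambda)e^{T\lambda}-1\longrightarrow\psi(j\omega)e^\xi-1$$
locally uniformly in $\xi$. The limit has a zero with $\operatorname{Re}\xi>0$. By Hurwitz's theorem, we can fix $T$, independently of $N$, so that $\psi(\lambda)e^{T\lambda}=1$ has a root with positive real part.

As $N\to\infty$, the left side of (16) converges locally uniformly to $\psi(\lambda)e^{T\lambda}$. By Hurwitz's theorem again, (16) has a root with positive real part for large $N$. Fix such an $N$ and its $\mu$. For small $\varepsilon>0$, this unstable eigenvalue and the strict inequalities at the other nodes persist, and Assumption 1 holds. ∎
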